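# The Clustered Nyström Method Does Not Adapt to the Dimension of a Manifold

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The clustered Nyström method uses k-means centroids as landmark points. When the data lie on a curved manifold, these centroids leave it. We determine what this costs for the Gaussian kernel. Let the data be sampled from a q-dimensional analytic manifold whose affine hull has dimension d, and let the sample size be polynomial in the number m of landmarks. We prove that, with high probability, the approximation error is $\exp(-\Theta(m^{1/d}\log m))$, whatever the value of q. In contrast, every set of m samples gives error at most $\exp(-cm^{1/q}/\log m)$. Hence, on every analytic manifold that is not flat, even the worst choice of m samples eventually beats the optimal k-means centroids. The analysis also covers a fixed number of Lloyd iterations, provided that no cluster is very small.**

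*Index Terms*— **Gaussian kernel, intrinsic dimension, k-means, low-rank approximation, manifold learning, Nyström method.**

## I. Introduction

Many manifold learning algorithms start from the kernel matrix $K$ of a sample $\mathcal X=\{x_i\}_{i=1}^n$. When $n$ is large, the Nyström method [1] rebuilds $K$ from landmark points $\mathcal Z=\{z_a\}_{a=1}^m$. With $E_{ia}=k(x_i,z_a)$ and $W_{ab}=k(z_a,z_b)$, its error is

$$\mathcal E(\mathcal Z)=\|K-EW^{+}E'\|_F. \tag{1}$$

Zhang and Kwok [2] bounded (1) in terms of the quantization error of $\mathcal Z$, and therefore proposed the k-means centroids as landmarks.

Manifold learning assumes that the data have a small intrinsic dimension $q$. Landmarks drawn from the data inherit this structure, but an average of points on a curved manifold need not lie on it. Does the clustered Nyström method still benefit from a small $q$?

One might expect so. The quantization error is governed by $q$, and a cluster of diameter $h$ has its centroid within $O(h^2)$ of the manifold. We show that for the Gaussian kernel the benefit is lost entirely.

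Our data model is as follows. Let $\mathcal M$ be a connected real-analytic submanifold of a Euclidean space, of dimension $q\ge1$. Identify its affine hull with $\mathbb R^d$, so that $d>q$ unless $\mathcal M$ is an open piece of an affine subspace. The samples are drawn independently from a distribution $\mu$ with compact support $M\subset\mathcal M$ such that

$$cr^q\le\mu(B(x,r))\le Cr^q,\qquad x\in M,\quad 0<r\le\operatorname{diam}M. \tag{2}$$

Examples include the sphere, the torus and the Swiss roll, with any density bounded above and below. The kernel is $k(x,y)=\exp(-\|x-y\|^2/\gamma)$ with $\gamma$ fixed.

**Theorem 1:** Fix $\kappa>1$. There are constants $c,C>0$, depending only on $\mathcal M,\mu,\gamma,\kappa$, with the following property. If $m\ge C$ and $Cm\log n\le n\le m^\kappa$, then with probability at least $1-C/n$:

1) the centroids $\mathcal Z$ of every optimal k-means partition into $m$ clusters satisfy

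$$\exp(-Cm^{1/d}\log m)\le\mathcal E(\mathcal Z)\le\exp(-cm^{1/d}\log m); \tag{3}$$

2) every subset $\mathcal Y\subset\mathcal X$ of size $m$ satisfies

$$\mathcal E(\mathcal Y)\le\exp(-cm^{1/q}/\log m). \tag{4}$$

With constants depending also on $l$, (3) holds for $l$ Lloyd iterations from uniformly sampled seeds, outside an event of probability $C/n$, whenever every resulting cluster has more than $d$ samples.

The reason is that a sum of $d$ samples has a density in $\mathbb R^d$. The centroids therefore behave as generic points of $\mathbb R^d$, and they are spent on approximating the kernel in all $d$ dimensions. The main difficulty is that the clusters depend on the samples being averaged.

Section II reviews earlier work, and Section III proves the theorem. Section IV works out two examples, and Section V discusses the limits of the result.

## II. Related Works

### A. Landmarks From Clustering

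The centroids of [2] were among the most accurate landmarks in the comparison of Kumar *et al.* [3]. Oglic and Gärtner [4] gave guarantees for kernel k-means++ landmarks, and random projections were used in [5] to accelerate the clustering. These analyses give upper bounds through a clustering objective. On a manifold, the mean squared quantization error decays as $m^{-2/q}$ [6], so such bounds cannot distinguish (3) from (4). We know of no earlier determination of the rate for centroid landmarks on a given manifold.

### B. Approximation of the Gaussian Kernel

Well-spread points in a $d$-dimensional cube give the rate $\exp(-cm^{1/d}\log m)$ [7]. Belkin [8] applied such estimates to kernel matrices. Improvements that depend on the intrinsic dimension are known for Nyström sampling on manifolds [9] and for low-rank approximation on algebraic varieties [10]. On the line, Gaussian interpolation converges rapidly for arbitrary nodes [11], [12].

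It is thus expected that well-chosen samples adapt to $q$. What is new in (4) is that it holds for all subsets at once. Our main contribution is (3).

### C. Techniques

Proposition 2 below is a form of Cartan's lemma (compare [13]). Proposition 3 is an instance of the smoothing of measures on analytic manifolds under convolution [14]. We include proofs of the versions needed. We also borrow leave-one-out distances for monomial vectors from smoothed analysis [15], the conditioning argument of sample compression [16], and the maximal-volume principle [17].

## III. Nyström Approximation on a Manifold

Throughout, $2\le m<n$, and the data are rescaled so that $\gamma=1$. Constants $c,C>0$ depend only on $\mathcal M,\mu,\gamma$ unless stated otherwise, and may change between occurrences. A cluster is *large* if it has more than $d$ samples. We write $|U|$ for the volume of a set $U$, and fix a closed ball $Q\supset M$ centered at the origin.

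We also fix finitely many analytic charts $\psi:[-1,1]^q\to\mathcal M$, whose open images cover $M$ and have a connected union. By rescaling small charts, we may assume that each is holomorphic near the closed polydisc of radius 9. By (2), $\mu$ has bounded density in each chart.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and define the power function

$$P_{\mathcal Z}(x)=\max\{f(x):\|f\|_{\mathcal H}\le1,\ f|_{\mathcal Z}=0\}.$$

The error matrix in (1) is positive semidefinite with diagonal entries $P_{\mathcal Z}(x_i)^2$. Hence

$$\max_iP_{\mathcal Z}(x_i)^2\le\mathcal E(\mathcal Z)\le n\max_iP_{\mathcal Z}(x_i)^2. \tag{5}$$

The same inequalities, and so all our results, hold in the spectral and trace norms.

For the Gaussian kernel, $\mathcal H$ consists of the functions $f=e^{-\|x\|^2}F$ with $F=\sum_\beta c_\beta x^\beta$ and

$$\|f\|_{\mathcal H}^2=\sum_\beta\beta!\,2^{-|\beta|}c_\beta^2<\infty. \tag{6}$$

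Let $F_N$ collect the terms of degree less than $N$. If $\|f\|_{\mathcal H}\le1$, the Cauchy–Schwarz inequality gives

$$|F(w)|\le e^{\|w\|^2}\quad(w\in\mathbb C^d),\qquad \max_Q|f-e^{-\|x\|^2}F_N|\le(C/N)^{N/2}. \tag{7}$$

### A. Observation

For polynomial kernels the phenomenon has an exact form.

**Proposition 1:** Consider the kernel $(x'y+1)^N$. Let $r$ be the dimension of the space of polynomials of degree at most $N$ restricted to $\mathcal M$. Almost surely, any $r$ samples reconstruct $K$ exactly, whereas the centroids of any partition into $m$ large clusters do so if and only if $m\ge\binom{N+d}{d}$.

*Proof:* Reconstruction is exact if and only if every polynomial of degree at most $N$ that vanishes on the landmarks vanishes on $\mathcal X$. There are finitely many subsets and partitions of the indices, so we may fix one.

A nonzero analytic function on $\mathcal M$ vanishes on a $\mu$-null set. Thus $r$ samples almost surely impose $r$ independent conditions, which proves the first claim.

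For the second, condition on $x_1$. The centroids are independent, and they have densities by Proposition 3 below. Each of $x_1,z_1,\dots,z_m$ in turn therefore imposes a new condition, until all $\binom{N+d}{d}$ dimensions are exhausted. If $m<\binom{N+d}{d}$, some polynomial vanishes on $\mathcal Z$ but not at $x_1$. Otherwise, the same argument without $x_1$ shows that only zero vanishes on $\mathcal Z$. ∎

For the Gaussian kernel we need a quantitative version of this argument.

### B. Small Values at a Single Centroid

**Proposition 2:** Let $\Omega\subset\mathbb R^p$ be a convex body, $x_0\in\Omega$ and $R\ge4$. Suppose that $F$ is holomorphic near

$$\{x_0+\zeta(x-x_0):x\in\Omega,\ \zeta\in\mathbb C,\ |\zeta|\le R\},$$

that $F(x_0)\ne0$, and that $|F|\le e^A|F(x_0)|$ on this set. Then for $0<\epsilon<1$,

$$|F(x)|\ge|F(x_0)|\,e^{-4A}\epsilon^{2A/\log R}$$

on $\Omega$, except on a set of volume at most $4p\epsilon|\Omega|$.

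*Proof:* Fix $x\in\partial\Omega$, and put $\phi(\zeta)=F(x_0+\zeta(x-x_0))/F(x_0)$ and $r=\sqrt R$. By Jensen's formula, $\phi$ has $\nu\le2A/\log R$ zeros $a_i$ in $|\zeta|<r$. Write

$$\phi(\zeta)=G(\zeta)\prod_{i=1}^\nu\frac{r(\zeta-a_i)}{r^2-\bar a_i\zeta}.$$

In this disc $G$ has no zeros, $|G|\le e^A$, and $|G(0)|\ge1$. Harnack's inequality for $A-\log|G|$ gives $|G|\ge e^{-2A}$ on $[0,1]$. Since $(r+1)^\nu\le R^\nu\le e^{2A}$, we obtain

$$|\phi(t)|\ge e^{-4A}\prod_i|t-a_i|,\qquad 0\le t\le1.$$

By Pólya's inequality, a monic polynomial of degree $\nu$ has modulus less than $\epsilon^\nu$ on a real set of length at most $4\epsilon$ [18]. Now integrate over the rays from $x_0$, on which the radial density is $pt^{p-1}\le p$. ∎

**Proposition 3:** There is $\alpha>0$ such that $\Pr(x_1+\dots+x_d\in U)\le C|U|^\alpha$ for every Borel set $U\subset\mathbb R^d$.

*Proof:* It suffices to treat $x_i=\psi_i(s_i)$, where the $\psi_i$ are charts and the $s_i$ are independent and uniform. The tangent vectors of each chart span $\mathbb R^d$. Otherwise a nonzero linear function would be constant on that chart, and hence on $\mathcal M$ by analyticity. We can therefore select one coordinate of each $s_i$ so that the corresponding Jacobian

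$$J(s)=\det[\partial\psi_1(s_1),\dots,\partial\psi_d(s_d)]$$

is not identically zero. Proposition 2 with $R=4$ gives $|\{|J|\le t\}|\le Ct^b$ for some $b>0$.

Let $0<t\le1$. Freeze the unselected coordinates, and divide $[-1,1]^d$ into $O(t^{-d})$ cubes of side at most $ct$. At a point where $|J|>t$, the inverse derivative of the sum map has norm at most $C/t$. For small $c$, the sum map is thus injective, with $|J|\ge t/2$, on every cube containing such a point. A change of variables bounds the probability by $Ct^b+Ct^{-d-1}|U|$. For $0<|U|\le1$, take $t=|U|^{1/(b+d+1)}$. The other cases are immediate. ∎

A *free centroid* is the mean of at most $n$ points of $M$, of which $d$ are independent draws from $\mu$ and the rest are fixed. It lies in $Q$, and belongs to $U$ with probability at most $C(n^d|U|)^\alpha$. Hence there is $C_0$ such that every free centroid $z$ and every $\Lambda\ge1$ satisfy

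$$\Pr(z\in U)\le n^{-\Lambda}\quad\text{whenever}\quad|U|\le4d\,n^{-C_0\Lambda}|Q|. \tag{8}$$

### C. Clusters That Depend on the Data

The k-means centroids are not free, because moving a sample may change the partition. We control this by counting how many partitions a few moving samples can produce.

**Definition 1:** A *clustering rule* assigns to each sample a collection of *admissible* partitions of the indices into at most $m$ clusters. It has *complexity at most* $L\ge1$ if the following holds for every $j\ge1$ and all disjoint index sets $I_1,\dots,I_j$ of size $d$. Fix the samples outside these sets, and let the others vary. Then at most $n^{Lj}$ tuples $(S_1,\dots,S_j)$ occur as distinct clusters of an admissible partition with $S_a\supset I_a$ for all $a$.

To ensure measurability, we assume that admissibility is a semialgebraic condition on the sample. Section III-F verifies the definition for k-means. From now on, the rule has complexity at most $L$, and

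$$\Lambda=2(L+d+3).$$

**Proposition 4:** Suppose that every tuple of $j$ independent free centroids belongs to a Borel set $\mathcal B\subset Q^j$ with probability at most $2^jn^{-\Lambda j/2}$. Then, with probability at least $1-n^{-2j}$, no admissible partition has $j$ distinct large clusters whose centroids form a tuple in $\mathcal B$.

*Proof:* There are at most $n^{dj}$ choices of $I_1,\dots,I_j$. Fix one, and condition on the samples outside these sets. For each of the at most $n^{Lj}$ tuples in Definition 1, the means over $S_1,\dots,S_j$ are independent free centroids. Here we do not condition on the tuple actually occurring. The union bound gives $n^{(d+L)j}2^jn^{-\Lambda j/2}\le n^{-2j}$. ∎

### D. Lower Bound for Centroids

**Proposition 5:** With probability at least $1-C/n$, the centroids of every admissible partition satisfy

$$\mathcal E(\mathcal Z)\ge\exp\big(-C(Lm^{1/d}+s)\log n\big), \tag{9}$$

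where $s$ is the number of nonempty clusters that are not large. If those clusters are discarded, (9) holds with $s=0$.

*Proof:* We construct a polynomial of low degree that vanishes on $\mathcal Z$ and equals one at a sample.

*Step 1: Excluding degenerate tuples.* For $1\le j\le m$, let $N_j$ be the least positive integer with $\binom{N_j+d}{d}\ge j$. Then $N_j\le dj^{1/d}$. Let $v(z)$ be the vector of monomials of degree at most $N_j$.

Consider $g(z)=u'v(z)$ with $\|u\|=1$. On any fixed complex ball, $|g|\le C^{N_j}$. The maximum of $|g|$ on the unit polydisc is at least one. Bernstein's growth inequality [18], applied in each variable, therefore gives $\max_Q|g|\ge C^{-N_j}$. By Proposition 2 with $R=4$, together with (8), every free centroid satisfies

$$\Pr(|g(z)|\le\tau_j)\le n^{-\Lambda},\qquad\tau_j=n^{-CLN_j}. \tag{10}$$

Call $(z_1,\dots,z_j)$ *degenerate* if there is a set $S$ of at most $j/2$ indices such that every $v(z_a)$ is within $\tau_j$ of $\operatorname{span}\{v(z_b):b\in S\}$.

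For independent free centroids, fix $S$, condition on the points in $S$, and choose a unit vector $u$ orthogonal to their span. Degeneracy with this $S$ forces $|u'v(z_a)|\le\tau_j$ for all $a\notin S$. By (10) and a union bound over $S$, degeneracy has probability at most $2^jn^{-\Lambda j/2}$.

Apply Proposition 4 and sum over $j$. With probability at least $1-1/n$, no tuple of centroids of distinct large clusters is degenerate.

*Step 2: Choosing a sample.* By (2), with probability at least $1-C/n$, all distances between samples exceed $2n^{-3}$. Since $n>m$, some sample $x$ is then at distance at least $n^{-3}$ from every centroid.

*Step 3: Removing half of the centroids.* Given the centroids of $j$ large clusters, choose $S$ to maximize

$$\tau_j^{-|S|}\operatorname{vol}\{v(z_a):a\in S\}.$$

Here vol is the $|S|$-dimensional volume of the parallelepiped, and equals one for the empty set. Adding an index cannot increase this quantity, so every $v(z_a)$ is within $\tau_j$ of the span. Step 1 implies $|S|>j/2$.

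Deleting an index cannot increase it either. Hence each selected vector is at distance at least $\tau_j$ from the span of the other selected vectors. There are thus polynomials $\ell_a$ of degree at most $N_j$, with coefficient vectors of norm at most $1/\tau_j$, such that $\ell_a(z_b)=\delta_{ab}$ for $a,b\in S$. Define

$$G(y)=1-\|y-x\|^2\sum_{a\in S}\frac{\ell_a(y)}{\|z_a-x\|^2}.$$

Then $G(x)=1$, $G(z_a)=0$ for $a\in S$, and $\deg G\le N_j+2$. The sum $\|G\|_1$ of the absolute values of its coefficients is at most $n^{CLN_j}$.

*Step 4: Multiplying.* Apply Step 3 to all large clusters, then to those left over, and so on. Round $i=0,1,\dots$ starts with at most $m2^{-i}$ clusters, so the degrees sum to at most $Cm^{1/d}$. For each of the other $s$ centroids $z$, use the factor $\|y-z\|^2/\|x-z\|^2$.

The product $F$ of all these factors vanishes on $\mathcal Z$, and $F(x)=1$. Its degree is $N\le C(m^{1/d}+s)$. Since $\|\cdot\|_1$ is submultiplicative, $\|F\|_1\le n^{C(Lm^{1/d}+s)}$. By (6),

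$$P_{\mathcal Z}(x)\ge\frac{e^{-\|x\|^2}}{\sqrt{N!}\,\|F\|_1}.$$

Together with (5), this gives (9). ∎

### E. Upper Bounds for Centroids and for Samples

Both upper bounds come from one principle, which does not require the landmarks to cover the data.

**Proposition 6:** Let $\mathcal Z=\{z_1,\dots,z_j\}$ consist of independent random points in a compact set $\Omega$. Assume that:

1) some function space $V$ of dimension $r\le j/2$ approximates every $f$ with $\|f\|_{\mathcal H}\le1$ to within $\eta$, uniformly on $\Omega$;
2) whenever $\|f\|_{\mathcal H}\le1$ and $\max_\Omega|f|>e^{-A}$, we have $\Pr(|f(z_a)|\le(r+1)\eta)\le\theta\le1$ for all $a$.

Then $\Pr(\max_\Omega P_{\mathcal Z}>e^{-A})\le2^j\theta^{j/2}$.

*Proof:* Regard the evaluations at the $z_a$ as functionals on $V$. Choose among them a basis of their span with maximal volume, indexed by $S$. Then $|S|\le r$. By Cramer's rule, every evaluation is a combination of this basis with coefficients of modulus at most one. Consequently,

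$$\|f\|_{\mathcal H}\le1,\quad f|_{\mathcal Z_S}=0\quad\Longrightarrow\quad|f(z_a)|\le(r+1)\eta\ \text{ for all }a. \tag{11}$$

If $\max_\Omega P_{\mathcal Z}>e^{-A}$, then also $\max_\Omega P_{\mathcal Z_S}>e^{-A}$.

Now fix any $S$ with $|S|\le r$, and condition on $\mathcal Z_S$. If the last inequality holds, let $y$ be the first point of a fixed dense sequence in $\Omega$ with $P_{\mathcal Z_S}(y)>e^{-A}$. Let $f$ attain $P_{\mathcal Z_S}(y)$. This function depends only on $\mathcal Z_S$, so by 2) the conclusion of (11) has probability at most $\theta^{j/2}$. Sum over $S$. ∎

**Proposition 7:** Let $n\le m^\kappa$. There are $c_1,m_0>0$, depending also on $\kappa$ and $L$, such that for $m\ge m_0$ the following holds with probability at least $1-1/n$. The centroids of every admissible partition with at least $m/2$ large clusters satisfy

$$\mathcal E(\mathcal Z)\le\exp(-c_1m^{1/d}\log m).$$

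*Proof:* Take $\Omega=Q$, $j=\lceil m/2\rceil$ and $N=\lfloor(j/2)^{1/d}\rfloor$. By (7), condition 1) of Proposition 6 holds with $r\le N^d$ and, for large $m$,

$$(r+1)\eta\le\exp(-cm^{1/d}\log m).$$

Set $A=c_1m^{1/d}\log m$, and take $m_0$ so large that $A\ge\max(16,m^{1/d})$. Suppose that $\|f\|_{\mathcal H}\le1$ and $|f(x_0)|>e^{-A}$ for some $x_0\in Q$. By (7), Proposition 2 applies to $F=e^{\|x\|^2}f$ with $R=\sqrt A$ and with $CA$ in place of $A$. In view of (8), a free centroid satisfies

$$|f(z)|\ge\exp\Big(-CA-\frac{C\Lambda A\log n}{\log A}\Big)\ge e^{-C\kappa\Lambda A}$$

with probability at least $1-n^{-\Lambda}$. The constant $C$ does not depend on $c_1$. For small $c_1$, condition 2) therefore holds with $\theta=n^{-\Lambda}$.

Propositions 6 and 4 give $\max_QP_{\mathcal Z}\le e^{-A}$, since further landmarks can only decrease the power function. Finally, (5) gives $\mathcal E(\mathcal Z)\le ne^{-2A}\le e^{-A}$ for large $m$. ∎

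**Proposition 8:** With probability at least $1-n^{-m}$, every $\mathcal Y\subset\mathcal X$ of size $m$ satisfies

$$\mathcal E(\mathcal Y)\le Cn\exp(-cm^{1/q}/\log n). \tag{12}$$

*Proof:* Set $A=c_2m^{1/q}/\log n$ with $c_2$ small. Since $P_{\mathcal Y}\le1$, we may assume $A\ge1$, which forces $m$ to be large. We apply Proposition 6 with $\Omega=M$ and $j=m$.

For $\|f\|_{\mathcal H}\le1$, (7) bounds each $f\circ\psi$ by a constant on the polydisc of radius 9. Assign every point of $M$ to one chart, and use Taylor polynomials of degree less than $N$ in each chart. This gives $r\le CN^q$ and $\eta\le C2^{-N}$. With $N=\lfloor cm^{1/q}\rfloor$, condition 1) holds and $(r+1)\eta\le\exp(-cm^{1/q})$.

Suppose also that $|f(y)|>e^{-A}$ for some $y\in M$. Apply Proposition 2 with $R=4$ in a chart containing $y$. Take $\epsilon$ to be a constant so small that the exceptional set cannot contain the open overlap with any neighboring chart. Each neighbor then contains a point where $|f|\ge e^{-CA}$. After a bounded number of such steps, this is true of every chart.

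Applying Proposition 2 once more in each chart, with $\epsilon=n^{-C}$, gives

$$\mu\{|f|\le n^{-CA}\}\le n^{-6}.$$

For small $c_2$, condition 2) follows with $\theta=n^{-6}$. A fixed set of $m$ indices thus violates $\max_MP_{\mathcal Y}\le e^{-A}$ with probability at most $2^mn^{-3m}$. There are at most $n^m$ such sets, and (5) completes the proof. ∎

### F. Validity of Definition 1 for k-Means

**Proposition 9:** Run $l$ Lloyd iterations from seeds whose indices are chosen independently of the data. Break ties by the smallest label, and let an empty cluster keep its center. For each choice of seed indices, this rule has complexity at most $Cl$.

*Proof:* The moving samples in Definition 1 have $jd^2$ coordinates. Given all earlier assignments, the current centers are affine functions of these coordinates. The next assignment is determined by the signs of at most $nm^2$ polynomials of degree at most two.

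Any $t$ such polynomials in $p$ real variables have at most $(Ct)^p$ sign patterns, zero signs included [19], [20]. There are therefore at most $(Cn^3)^{jd^2l}\le n^{Clj}$ sequences of assignments. ∎

Call a cluster *$b$-sided* if it is the intersection of $\mathcal X$ with at most $b$ balls or half-spaces, each open or closed.

**Proposition 10:** The rule that admits every partition into at most $m$ clusters, all $b$-sided, has complexity at most $Cb$. If $n\ge C_1m\log n$ for a sufficiently large constant $C_1$, then with probability at least $1-1/n$, all $m$ clusters of every optimal k-means partition are large and $C$-sided.

*Proof:* Balls and half-spaces cut out at most $n^C$ subsets of the fixed samples. Each $S_a\setminus I_a$ therefore has at most $n^{Cb}$ possible values. This proves the first claim.

By the relative Vapnik–Chervonenkis inequalities [21], with probability at least $1-1/n$, every ball $B$ satisfies

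$$\tfrac12n\mu(B)-C\log n\le\#(\mathcal X\cap B)\le2n\mu(B)+C\log n.$$

The samples are almost surely distinct. An optimal partition then has $m$ nonempty clusters, and assigns each sample to its unique nearest center.

Let $\rho$ be the largest distance from a sample to its center, attained at $x^*$. Since $m$ balls of radius $\rho$ cover $\mathcal X$, we have $n\le Cm(n\rho^q+\log n)$. Taking $C_1$ large makes $n\rho^q/\log n$ as large as we wish. By (2), every ball of radius $3\rho$ then contains at most $Cn\rho^q$ samples, and every ball of radius $\rho/4$ about a sample contains at least $cn\rho^q$.

Placing a center at $x^*$ saves at least $\rho^2/2$ for each sample within $\rho/4$ of it. This remains true after an existing center has been deleted. By optimality, deleting any center must therefore cost at least $cn\rho^{q+2}$.

Suppose that a cluster has at most $d$ samples. Each of them is within $\rho/4$ of a sample from another cluster, and so within $5\rho/4$ of another center. Deleting its center costs at most $2d\rho^2$, a contradiction. Thus all clusters are large.

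Next, suppose that $b\ge2$ centers lie in $B(z_a,2\rho)$. Their clusters lie in $B(z_a,3\rho)$, so one of them has at most $Cn\rho^q/b$ samples. Reassigning these to another of the $b$ centers costs at most $Cn\rho^{q+2}/b$. Hence $b\le C$.

Finally, a sample in $B(z_a,\rho)$ has its nearest center in $B(z_a,2\rho)$. The cluster of $z_a$ is therefore cut out by $B(z_a,\rho)$ and at most $C$ bisecting half-spaces. ∎

*Proof of Theorem 1:* For optimal partitions, Proposition 10 allows us to apply Propositions 5 and 7 with $L\le C$ and $s=0$. Since $\log n\le\kappa\log m$, this gives (3). For Lloyd iterations, condition on the seed indices and use Proposition 9 instead. Proposition 8 gives (4), because the factor $Cn$ is absorbed for large $m$. ∎

### G. Sampling Procedure

The analysis suggests a simple repair: run k-means as before, and replace each centroid by a member of its cluster, such as the nearest one. This takes $O(nd)$ additional time. Since (12) holds for all subsets simultaneously, it applies however the members are selected.

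Sets containing one sample from each cluster already appear in [2, Definition 1], where they serve to analyze the centroids. Under Theorem 1, when $d>q$ and $m$ is large, each of these sets is a better choice of landmarks than the centroids themselves.

Far fewer samples suffice. Let $L$ be bounded and $s=0$. Comparing (9) with (12) shows that, with probability at least $1-C/n$, any

$$\big\lceil Cm^{q/d}\log^{2q}n\big\rceil$$

samples give a smaller error than the $m$ centroids.

## IV. Examples

The following calculations show the effect at small sizes.

### A. Cubic Kernel on a Closed Curve

Let $\mathcal M$ be the curve $(\cos t,\sin t,\dots,\cos5t,\sin5t)$ in $\mathbb R^{10}$, and use the kernel $(x'y+1)^3$. Cubic polynomials restrict to the trigonometric polynomials of degree at most 15. By Proposition 1, almost surely any 31 samples reconstruct $K$ exactly. With centroids of large clusters, exact reconstruction requires $\binom{13}{3}=286$ landmarks, whatever clustering algorithm is used.

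### B. Gaussian Kernel on a Circle

Without sampling noise, centroids can be much worse than (3). Take $n$ equally spaced points on the unit circle, divided into $m$ clusters of $n/m\ge2$ consecutive points. This partition is a fixed point of Lloyd's algorithm. Its centroids lie on a circle of radius $r\le\cos(\pi/(2m))$.

The function $(\|x\|^2-r^2)e^{-\|x\|^2}$ vanishes at all centroids, and has squared norm $1+r^4\le2$ by (6). At every sample, therefore,

$$P_{\mathcal Z}(x_i)^2\ge\frac{\sin^4(\pi/(2m))}{2e^2},$$

which decays only as $m^{-4}$. For $m=32$, it exceeds $3\times10^{-7}$.

Now let $\mathcal Y$ contain the first sample of each cluster. The kernel has Fourier coefficients $e^{-2}I_j(2)$ on the circle, where $I_j$ is the modified Bessel function. Trigonometric interpolation at these 32 points reproduces the frequencies $|j|\le15$, and maps every other mode to a function bounded by one. Hence

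$$P_{\mathcal Y}(x_i)^2\le4e^{-2}\sum_{|j|\ge16}I_j(2)<10^{-13}.$$

## V. Conclusion

For the Gaussian kernel, the clustered Nyström method converges at a rate set by the dimension of the affine hull of the data. Landmarks chosen among the samples adapt to the dimension of the manifold. Replacing each centroid by a member of its cluster restores this adaptivity.

Theorem 1 concerns exact arithmetic, a fixed bandwidth, and data lying exactly on a manifold, and its constants depend on that manifold. It does not conflict with the good performance of centroids at moderate accuracy reported in [2], [3]. For truncated Lloyd iterations, we have not proved that small clusters are absent. Their number can be checked on the output, and enters (9) explicitly. The corresponding rates for kernels of finite smoothness, and for bandwidths that shrink with $m$, are not determined here.
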